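# Checking Convergence of Langevin Simulation for Log-Concave Densities: From Path Sampling to Common Random Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path sampling, like other methods built on iterative simulation, requires a decision that the simulation has run long enough, and the usual diagnostics do not guarantee that decision. We show that a guarantee is available for the Langevin diffusion, started at any fixed point, whenever the target density is smooth, positive and log-concave. Make two runs, of lengths $t$ and $2t$, that share their last $t$ units of random numbers, and compare the distance between their endpoints with $\sqrt t$. If the ratio is typically small, the diffusion has converged in total variation by time $3t$. Conversely, the ratio is typically small once $t$ exceeds the mixing time by a factor at most logarithmic in the dimension. The resulting stopping rule needs no bound on the convergence rate, and its number of runs per stage is free of the dimension. Two results lie behind it: the law of the diffusion cannot stall away from the target, and common random numbers bring runs together at the rate of the spectral gap, without strong convexity. In contrast, a check that sees only independent draws and the unnormalized density near them, as the path sampling check does, can be deceived by a suitably constructed sampling distribution unless the draws are exponentially many, even for well-conditioned log-concave targets.

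*Key words and phrases:* Convergence diagnostics, coupling, Langevin diffusion, localization, Markov chain Monte Carlo, spectral gap, Stein discrepancy.

## 1. THE NEED FOR A RELIABLE CONVERGENCE CHECK

Markov chain Monte Carlo (MCMC) produces draws from a density $p(\omega)=q(\omega)/z$ only in the limit. Every application must stop at a finite time, and the choice of that time usually rests on the output itself. The output can show that a chain has not converged. It is much less clear that it can show that a chain has.

Consider, for example, the computation of normalizing constants by path sampling (Gelman and Meng, 1998). The theory of that method assumes exact draws along a path of densities. Its nested-loop implementation runs a chain at each point of the path until convergence is judged adequate. Gelman and Meng (1998, Section 5.1) also turn path sampling into a diagnostic: they estimate the marginal distribution of a parameter by integrating derivatives of $\log q$, and compare the result with the empirical distribution. A disagreement reveals a problem. What an agreement proves was left open, as it is for the method of Gelman and Rubin (1992) and for most of those reviewed by Cowles and Carlin (1996).

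Without assumptions, little can be done. Deciding convergence is computationally hard in general (Bhatnagar, Bogdanov and Mossel, 2011), and estimating the mixing time from a trajectory can require visiting every state (Hsu et al., 2019). A natural restricted class is that of log-concave densities, which includes the posterior distributions of logistic, probit and Poisson regressions with log-concave priors. Many convergence bounds exist for this class, but they involve quantities that are either pessimistic or unknown. The minimal curvature of $-\log q$ may be zero, or may reflect only a diffuse prior. The relaxation time of the Langevin diffusion is now known to be comparable to the largest eigenvalue of the covariance matrix (see Bizeul, Klartag and Lehec, 2026), but that matrix is one of the things the simulation is meant to find.

Our solution starts from another device discussed by Gelman and Meng, the reuse of random numbers that underlies the likelihood computation of Stein (1992). This paper has four aims. First, we describe a check based on common random numbers, and state that for Langevin simulation of a smooth log-concave density it neither passes too early nor waits much too long (Section 2). Second, we explain what the path sampling check measures and why no check of its kind is reliable against all sampling distributions in high dimensions (Section 3). Third, we prove the main result through two properties of the diffusion that appear to be new (Section 4). Fourth, we derive a stopping rule with a finite-sample guarantee and apply it to path sampling (Section 5).

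## 2. A CHECK BASED ON COMMON RANDOM NUMBERS

### 2.1 Setting and Basic Inequalities

Throughout, $q=e^{-H}$ is integrable on $\mathbb R^d$, and the energy $H$ is infinitely differentiable and convex. We assume no upper bound and no positive lower bound on its Hessian. We write $\Sigma$ for the covariance matrix of $p$, $\|\cdot\|$ for the Frobenius norm, and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The letters $c$ and $C$ denote positive universal constants, whose values may change between occurrences.

The *Langevin diffusion* started at $\omega$ is the solution of

$$d\Phi_t(\omega)=-\nabla H(\Phi_t(\omega))\,dt+\sqrt2\,dB_t,\qquad \Phi_0(\omega)=\omega. \tag{1}$$

We use the same Brownian motion $B$ for every $\omega$, so $\Phi_t$ is a random map. Its generator is $L\phi=\operatorname{div}\nabla\phi-\nabla H\cdot\nabla\phi$, and we write $P_t\phi(\omega)=E\phi(\Phi_t(\omega))$.

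Fix any starting point $\omega_0$, and let $\mu_t$ be the law of $\Phi_t(\omega_0)$. Define

$$D(t)=\mathrm{TV}(\mu_t,p),\qquad t_{\rm mix}=\inf\{t: D(t)\le 1/4\}. \tag{2}$$

The *spectral gap* $\gamma$ is the largest constant such that, for all smooth $\phi$,

$$\gamma\operatorname{var}_p\phi\le E_p|\nabla\phi|^2. \tag{3}$$

It is positive (Bobkov, 1999), and $1/\gamma$ is the relaxation time. Taking $\phi$ linear gives $\gamma\operatorname{tr}\Sigma\le d$.

We use several standard facts from Bakry, Gentil and Ledoux (2014, Chapters 3–5). The smooth compactly supported functions form a core for $L$ in $L^2(p)$. For $t>0$, the ratio $f_t=\mu_t/p$ is smooth and positive, and it solves $\partial_tf_t=Lf_t$ in $L^2(p)$. Thus $D$ decreases continuously from 1 to 0. Convexity of $H$ gives the local inequalities

$$2t\,|\nabla P_t\phi|^2\le P_t\phi^2-(P_t\phi)^2\le 2t\,P_t|\nabla\phi|^2 . \tag{4}$$

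The first of them, applied to functions with values in $[0,1]$, yields

$$\mathrm{TV}\big(\text{law of }\Phi_t(\omega),\ \text{law of }\Phi_t(\omega')\big)\le \frac{|\omega-\omega'|}{\sqrt{8t}} . \tag{5}$$

### 2.2 The Check and Its Guarantee

Run (1) from $\omega_0$ for time $t$, and call the endpoint $\omega'$. Then take fresh random numbers and use them twice, to obtain $X=\Phi_t(\omega_0)$ and $Y=\Phi_t(\omega')$. Thus $X\sim\mu_t$ and $Y\sim\mu_{2t}$. The quantity we monitor is

$$\Delta(t)=E\min\left\{1,\frac{|X-Y|}{\sqrt t}\right\}. \tag{6}$$

Because (6) is the mean of a variable in $[0,1]$, it can be estimated to a given accuracy from a number of pairs that does not depend on $d$ or $H$.

**THEOREM 1.** *Let $H$ be smooth and convex, and let $\omega_0$ be arbitrary.*

(a) *For every $t>0$,*

$$D(3t)\le 50\sqrt{\Delta(t)}\qquad\text{and}\qquad D(2t)\le C\,\Delta(t)\log\frac{e}{\Delta(t)} . \tag{7}$$

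(b) *For $0<\varepsilon\le1/2$, we have $\Delta(t)\le\varepsilon$ whenever*

$$t\ge C\left[t_{\rm mix}\log\frac1\varepsilon+\frac1\gamma\log(1+\gamma\operatorname{tr}\Sigma)\right]. \tag{8}$$

*The right-hand side of (8) is at most $C\,t_{\rm mix}\log(2d/\varepsilon)$.*

Part (a) says that a small value of $\Delta$ certifies convergence of the entire joint distribution. Part (b) says that the certificate arrives soon after convergence itself. The comparison is with the mixing time of the given target from the given starting point, rather than with a worst case over a class.

### 2.3 Earlier Coupling Methods

Coupled runs have a long history in convergence assessment. Johnson (1996) proposed monitoring the meeting of chains that share random numbers. The pair $(X,Y)$ can also be viewed as two successive stages of coupling from the past (Propp and Wilson, 1996), with starts at times $-t$ and $-2t$. That method requires agreement over *all* starting points. Theorem 1 shows that one starting point suffices here for an approximate guarantee.

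The closest diagnostic is the lagged coupling bound of Biswas, Jacob and Vanetti (2019); see also Craiu and Meng (2022). It applies to general chains and bounds total variation by the mean of an unbounded function of a meeting time. Finitely many runs cannot bound such a mean without information on the tail, and rare long meeting times are precisely what one fears. In (7), convexity replaces that information.

The speed of a coupling is a separate question. Common random numbers contract distances at the rate of the minimal curvature of $H$. Without strong convexity, there are qualitative synchronization theorems (Flandoli, Gess and Scheutzow, 2017), and rates for reflection coupling in terms of curvature at large distances (Eberle, 2016). We know of no earlier result comparing the coupling time with the actual mixing time for every smooth log-concave target.

## 3. THE REACH OF THE PATH SAMPLING CHECK

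### 3.1 What the Check Measures

Let $\theta$ be one coordinate of $\omega$, and let $U=\partial\log q/\partial\theta$. Path sampling estimates the derivative of the log marginal density of $\theta$ by the conditional average of $U$. Suppose that the draws come from a density $\nu=gp$. When differentiation and integration can be interchanged, the check responds to the difference

$$\frac{d}{d\theta}\log\nu(\theta)-E_\nu[U\mid\theta]=E_\nu\left[\frac{\partial\log g}{\partial\theta}\,\Big|\,\theta\right]. \tag{9}$$

It therefore inspects averages of $\nabla\log g$. The unaveraged size of this gradient is the relative Fisher information $\mathcal I(\nu)=E_\nu|\nabla\log g|^2$.

Familiar inequalities convert $\mathcal I(\nu)$ into total variation by means of $\gamma$, which is unknown. The next lemma uses the spread of the *draws* instead. Let $\sigma^2(\nu)$ be the largest variance under $\nu$ of a function with Lipschitz constant 1.

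**LEMMA 1.** *If $g$ is smooth and positive, $\nu=gp$ is a probability density and $\sigma(\nu)<\infty$, then*

$$\mathrm{TV}(\nu,p)\le4\sqrt3\,\sigma(\nu)\sqrt{\mathcal I(\nu)} . \tag{10}$$

The proof, in Appendix A.1, reduces the problem to one dimension through the needle decomposition of Klartag (2017), who used it in a similar way to pass from concentration to isoperimetry.

When $d=1$, nothing is averaged out in (9), and $\sigma(\nu)$ is the standard deviation of the draws. Lemma 1 then justifies the check at the population level. In higher dimensions the averaging can hide a discrepancy, and more elaborate processing of the same information does not repair this.

### 3.2 Failure in High Dimensions

Consider any check, possibly randomized, whose input consists of $n$ independent draws and the values of $H$ near those draws. This class contains the path sampling check. It also contains Stein discrepancies computed from derivatives of $H$ at the draws (Gorham and Mackey, 2017).

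**THEOREM 2.** *There is a universal $c>0$ for which the following holds for all large $d$ and all $n\le e^{cd}$. Suppose that a check sees $H$ only within distance $c\sqrt d$ of the draws, and that it passes with probability $\pi$ when $H(\omega)=|\omega|^2/2$ and the draws are standard normal. Then there are a smooth $H$ with $\frac12I\preceq\nabla^2H\preceq\frac32I$ and a finite normal mixture $\nu$ such that:*

(i) *the check passes draws from $\nu$ with probability at least $\pi-e^{-cd}$;*

(ii) *the first-coordinate marginals of $\nu$ and $p$ are at total variation distance at least $1-e^{-cd}$.*

The proof, in Appendix A.2, uses bump functions in the manner of lower bounds for numerical integration (e.g., Novak, 1988). The distribution $\nu$ is built to deceive, and we do not claim that a standard sampler would produce it. The theorem shows that a reliable check must use something further. Our check uses the mechanism that generated the draws.

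## 4. A THEORETICAL INVESTIGATION OF THE COUPLING CHECK

### 4.1 The Diffusion Cannot Stall

For a target with two distant modes, $\mu_t$ can stay nearly constant for a very long time while remaining far from $p$. We first show that convexity excludes this behavior, with a constant that is free of the dimension.

**THEOREM 3.** *If $H$ is smooth and convex, $t_1>0$ and $t_2\ge 3t_1/2$, then*

$$D(t_2)\le50\sqrt{\mathrm{TV}(\mu_{t_1},\mu_{t_2})}. \tag{11}$$

Salez (2025) combined (4) with entropy dissipation to bound the width of the convergence window in terms of $1/\gamma$. We use a similar combination. However, we replace entropy by a functional that total variation controls, and Lemma 1 takes the place of any knowledge of $\gamma$.

PROOF. Put $\varepsilon=\mathrm{TV}(\mu_{t_1},\mu_{t_2})$. We may assume that $\varepsilon\le1/2500$. For $a>0$, define

$$r_s=\frac{f_s}{f_s+a},\qquad G(s)=E_{\mu_s}r_s=E_p\Psi(f_s),\qquad \Psi(x)=\frac{x^2}{x+a}.$$

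Here $0\le\Psi'\le1$ and $\Psi''(x)=2a^2/(x+a)^3$. Hence

$$G(t_1)-G(t_2)\le E_p(f_{t_1}-f_{t_2})_+=\varepsilon,$$

and

$$-G'(s)=E_p\big[\Psi''(f_s)|\nabla f_s|^2\big]=2A(s),\qquad A(s)=E_p\big[(f_s+a)|\nabla r_s|^2\big]. \tag{12}$$

As $a$ increases from 0 to $\infty$, each $G(s)$ decreases continuously from 1 to 0. Choose $a$ so that $G(t_1)+G(t_2)=1$. Then $|G(s)-1/2|\le\varepsilon/2$ throughout $[t_1,t_2]$. Since $\int_{t_1}^{t_2}2A(s)\,ds\le\varepsilon$, some $s$ in this interval satisfies

$$2sA(s)\le\eta,\qquad \eta=\varepsilon/\log(3/2). \tag{13}$$

Fix this $s$. By (4) and (13), $\operatorname{var}_{\mu_s}r_s\le\eta$. Therefore

$$m:=E_{\mu_s}[4r_s(1-r_s)]=1-4E_{\mu_s}(r_s-\tfrac12)^2\ge1-4\eta-\varepsilon^2\ge0.99 .$$

Now define the probability density $\nu=gp$ by

$$g=\frac{4f_sr_s(1-r_s)}{m}=\frac{4ar_s^2}{m}.$$

We have $m\nu\le\mu_s$. This gives $\mathrm{TV}(\nu,\mu_s)\le1-m$ and, by (4), $\sigma^2(\nu)\le2s/m$. The second expression for $g$ gives

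$$\mathcal I(\nu)=\frac{16a}{m}E_p|\nabla r_s|^2\le\frac{16A(s)}{m}.$$

Lemma 1 and (13) now imply

$$D(t_2)\le D(s)\le\frac{16\sqrt{3\eta}}{m}+4\eta+\varepsilon^2\le50\sqrt\varepsilon. \qquad\square$$

Once the distance to the target has fallen to $1/4$, it continues to fall exponentially on the same time scale. This follows from results of Milman (2009, 2010) and Wang (1997), as shown in Appendix A.3.

**LEMMA 2.** *For every starting point, $1/\gamma\le C\,t_{\rm mix}$, and $D(t)\le Ce^{-ct/t_{\rm mix}}$ for all $t>0$.*

### 4.2 Common Random Numbers Contract at the Rate of the Spectral Gap

We next ask how quickly $\Phi_t(\omega)$ forgets $\omega$ when the random numbers are held fixed. Let $\bar\Phi_t=\int\Phi_t(\omega)p(\omega)\,d\omega$, and define

$$v(t)=E\int|\Phi_t(\omega)-\bar\Phi_t|^2p(\omega)\,d\omega ,$$

so that $v(0)=\operatorname{tr}\Sigma$.

**THEOREM 4.** *If $H$ is smooth and convex and $t\ge1/\gamma$, then*

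$$E\int\|\nabla\Phi_t(\omega)\|^2p(\omega)\,d\omega\le\gamma e^{-\gamma t}\operatorname{tr}\Sigma
\qquad\text{and}\qquad v(t)\le e^{-\gamma t}v(0). \tag{14}$$

The spectral gap is defined through averages over the random numbers, and such averages can decay through cancellation. Theorem 4 says that the individual runs merge as well. The exponent is within a factor of 2 of the best possible for every target, because $v(t)\ge\operatorname{var}_p(P_t\phi)$ for each $\phi$ with Lipschitz constant 1.

The proof uses an inequality for vector fields. Write $K=\nabla^2H$. For a smooth compactly supported field $w:\mathbb R^d\to\mathbb R^d$, let

$$Q(w)=E_p\big[\|\nabla w\|^2+w^TKw\big].$$

**LEMMA 3.** *We have $Q(w)\ge\gamma E_p|w|^2$, and $2E_pw_j\le\Sigma_{jj}+Q(w)$ for each coordinate $j$.*

The form $Q$ is that of Helffer and Sjöstrand (1994), and the first assertion has a counterpart for convex domains in Guerini and Savo (2004). It matters that $w$ need not be a gradient. Appendix A.4 gives a short proof.

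PROOF OF THEOREM 4. The Jacobian $J_t=\nabla\Phi_t(\omega)$ satisfies $\dot J_t=-K(\Phi_t)J_t$ with $J_0=I$, so its operator norm is at most 1. To follow its square, we let it act on both sides of a matrix field $M$:

$$(T_tM)(\omega)=E\big[J_t^TM(\Phi_t(\omega))J_t\big].$$

Give matrix fields the inner product $\langle M,N\rangle=E_p\operatorname{tr}(M^TN)$. The first quantity in (14) is then $\langle I,T_tI\rangle$.

By the Feynman–Kac formula, $T_t=e^{-t\mathcal A}$, where $\mathcal AM=-LM+KM+MK$ is the self-adjoint operator with quadratic form

$$\mathcal Q(M)=E_p\big[\|\nabla M\|^2+\operatorname{tr}(M^TKM)+\operatorname{tr}(MKM^T)\big]. \tag{15}$$

In detail, for bounded $K$, Itô's formula applied to $J_s^T(P_{t-s}M)(\Phi_s)J_s$ gives Duhamel's equation for $e^{-t\mathcal A}$. For general $K$, replace $K$ by $K\min\{1,n/\|K\|\}$ in the equation for $J$, keeping the same diffusion. As $n\to\infty$, the matrices $J_t$ converge boundedly along each path, and the semigroups converge strongly by monotone convergence of forms (Simon, 1978). Cutoffs and mollification show that smooth compactly supported fields are dense in the domain of (15).

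The last term in (15) is nonnegative because $H$ is convex. Dropping it gives $\mathcal Q(M)\ge\sum_jQ(M_j)$, where $M_j$ is the $j$th column. Lemma 3, applied to each column, shows that

$$\mathcal Q(M)\ge\gamma\langle M,M\rangle,\qquad
\langle I,\mathcal A^{-1}I\rangle=\sup_M\big[2\langle I,M\rangle-\mathcal Q(M)\big]\le\operatorname{tr}\Sigma .$$

Thus the spectral measure $\rho$ of the constant field $I$ is supported on $[\gamma,\infty)$, and $\int x^{-1}\rho(dx)\le\operatorname{tr}\Sigma$. For $t\ge1/\gamma$, the function $xe^{-tx}$ decreases on $[\gamma,\infty)$. Consequently,

$$\langle I,T_tI\rangle=\int xe^{-tx}\,\frac{\rho(dx)}{x}\le\gamma e^{-\gamma t}\operatorname{tr}\Sigma .$$

This is the first bound. The second follows by applying (3) to each coordinate of $\Phi_t$ with the random numbers held fixed, and then averaging. $\square$

### 4.3 Proof of Theorem 1

For (a), continue $X$ and $Y$ for a further time $t$. By (5),

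$$\mathrm{TV}(\mu_{2t},\mu_{3t})\le\Delta(t). \tag{16}$$

Theorem 3 gives the first inequality in (7).

For the second, we may assume that $\Delta(t)\le\varepsilon_0:=1/40000$, since otherwise it holds for large $C$. The first inequality then gives $t_{\rm mix}\le3t$. Running the diffusion does not increase total variation, so (16) and the triangle inequality give $\mathrm{TV}(\mu_{2t},\mu_{(k+2)t})\le k\Delta(t)$ for each integer $k\ge1$. By Lemma 2,

$$D(2t)\le k\Delta(t)+Ce^{-ck}.$$

Take $k=\lceil c^{-1}\log(e/\Delta(t))\rceil$.

For (b), split the shared part of the two runs into halves. After the first half, the states $X'$ and $Y'$ have laws $\mu_{t/2}$ and $\mu_{3t/2}$, each within $D(t/2)$ of $p$. Let $\Phi$ be the random map for the second half, and let $\bar\Phi$ be its average under $p$. This map is independent of $(X',Y')$, and

$$|X-Y|\le|\Phi(X')-\bar\Phi|+|\Phi(Y')-\bar\Phi| .$$

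Divide by $\sqrt t$ and truncate each term at 1. In each term we may then replace the initial law by $p$, at a cost of at most $D(t/2)$. For $t\ge2/\gamma$, Lemma 2 and Theorem 4 give

$$\Delta(t)\le2D(t/2)+2\sqrt{\frac{v(t/2)}{t}}\le Ce^{-ct/t_{\rm mix}}+2\sqrt{\gamma\operatorname{tr}\Sigma}\;e^{-\gamma t/4}. \tag{17}$$

Since $1/\gamma\le Ct_{\rm mix}$, condition (8) ensures that $t\ge2/\gamma$ and that both terms in (17) are at most $\varepsilon/2$. The last assertion follows from $\gamma\operatorname{tr}\Sigma\le d$. $\square$

### 4.4 A Theoretical Illustration

Let $p$ have independent $N(0,\sigma_j^2)$ coordinates, and start at the mode. The coordinates of $X-Y$ are then independent and normal, with mean zero and variances

$$\sigma_j^2\,e^{-2t/\sigma_j^2}\big(1-e^{-2t/\sigma_j^2}\big). \tag{18}$$

This formula explains the scale $\sqrt t$ in (6). A coordinate with $\sigma_j^2\gg t$ has variance close to $2t$ in (18), whatever the value of $\sigma_j$. A coordinate with $\sigma_j^2\ll t$ has exponentially small variance. One unexplored direction therefore keeps $\Delta(t)$ away from zero, while the directions that have converged cancel. With independent runs, those directions would each add about $2\sigma_j^2$ to the squared distance and could mask the slow one.

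When every $\sigma_j=1$, we have $t_{\rm mix}=\frac14\log d+O(1)$, and $\Delta(t)$ becomes small at $t\sim\frac12\log d$. Here the delay is only a constant factor.

## 5. PRACTICAL IMPLEMENTATION

### 5.1 A Stopping Rule

Choose a level $\alpha\in(0,1)$ and an initial time $t_1>0$, and let $\varepsilon_0=1/40000$ as above. At stage $k=1,2,\ldots$, set $t_k=2^{k-1}t_1$ and simulate

$$n_k=\left\lceil\frac{12}{\varepsilon_0}\log\frac{2k^2}{\alpha}\right\rceil$$

independent pairs. Stop at the first stage at which the sample version of (6) is at most $\varepsilon_0/2$, and call the current time $T$.

**COROLLARY.** *For every smooth convex $H$ and every starting point, with probability at least $1-\alpha$,*

$$\frac{t_{\rm mix}}3\le T\le\max\left\{t_1,\ C\Big[t_{\rm mix}+\frac1\gamma\log(1+\gamma\operatorname{tr}\Sigma)\Big]\right\}. \tag{19}$$

*On this event, $1/\gamma\le CT$ and $D(t)\le Ce^{-ct/T}$ for all $t$. If the rule stops at stage $k=1+\log_2(T/t_1)$, the total simulated time is at most $CT\log(2k/\alpha)$.*

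PROOF. We use Chernoff's bounds for variables in $[0,1]$. If $\Delta(t_k)>\varepsilon_0$, stage $k$ passes with probability at most $e^{-n_k\varepsilon_0/8}$. If $\Delta(t_k)\le\varepsilon_0/4$, it fails with probability at most $e^{-n_k\varepsilon_0/12}$. The chance of either error at any stage is at most $\sum_k\alpha/(2k^2)\le\alpha$.

When no error occurs, Theorem 1(a) gives $D(3T)\le1/4$, and Theorem 1(b) gives the upper bound in (19). Lemma 2 gives the next two assertions. Finally, the total time is $\sum_{j\le k}3n_jt_j\le6n_kT$. $\square$

One certificate thus serves for every later accuracy. The numerical constants are very conservative, and the rule as written asks for a number of pairs on the order of a million. Its significance is that this number does not grow with the dimension.

### 5.2 Discrete Time

Our efficiency statements are in units of diffusion time. To simulate the check, suppose that $\nabla H$ has a known Lipschitz constant $\ell$. Use the Euler scheme $\widehat\Phi$ with a step $h\le1/\ell$ that divides $t$, driven by the same Brownian motion as (1).

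The map $\omega\mapsto\omega-h\nabla H(\omega)$ does not increase distances, so the one-step errors at most add. Write $g_0=|\nabla H(\omega_0)|$. Itô's formula and convexity give $E|\Phi_s(\omega_0)-\omega_0|\le\sqrt{2ds}+g_0s$, and hence

$$E|\widehat\Phi_t(\omega_0)-\Phi_t(\omega_0)|\le\ell t\left\{\sqrt{2dh}+h\big[g_0+\ell(\sqrt{2dt}+g_0t)\big]\right\}. \tag{20}$$

Everything on the right is known. At each stage we can therefore choose $h$ so that discretization changes (6) by at most $\varepsilon_0/8$. The Corollary then holds with a larger constant in $n_k$. This step size depends on $d$ and may be much smaller than one would use for sampling alone.

### 5.3 Path Sampling with Nested Loops

Suppose that $-\log q(\omega|\theta)$ is smooth and convex in $\omega$ for each $\theta$. This holds on the geometric path between two smooth positive log-concave densities. Draw $\theta_1,\ldots,\theta_n$ independently from the chosen density on the path. For each $\theta_i$, apply the stopping rule at level $\alpha/(2n)$ to obtain $T_i$. Then generate $\omega_i$ by a fresh run of length $CT_i\log(2n/\alpha)$.

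By the Corollary, the joint law of the pairs $(\omega_i,\theta_i)$ is within $\alpha$ in total variation of that of exact independent draws. Every probability statement about the ideal path sampling estimator therefore holds for this one, up to an additive $\alpha$. No convergence rate needs to be known anywhere on the path.

## 6. SUMMARY AND FURTHER RESEARCH

For Langevin simulation of a smooth log-concave density, convergence can be certified from the simulation itself. The certificate is valid in every dimension, and it arrives within a logarithmic factor of the true mixing time. Draws and their derivatives alone cannot give such a guarantee against arbitrary sampling distributions. The discrepancy behind the path sampling check nevertheless remains central, since Lemma 1 is what turns apparent stationarity into convergence.

Several questions remain. We do not know whether the logarithm of $\gamma\operatorname{tr}\Sigma$ in (8) can be removed, and the numerical constants need to be sharpened before the thresholds are used literally. Our proofs do not cover Gibbs sampling, Hamiltonian Monte Carlo or Langevin algorithms with large steps. It is also open whether one-dimensional summaries, such as those of Gelman and Rubin (1992) and Gelman and Meng (1998), suffice when the draws are known to come from (1). Theorem 2 does not exclude this. Some assumption on the shape of the target is unavoidable, because no check can react to a distant mode that its runs never approach.

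## APPENDIX

### A.1 Proof of Lemma 1

First let $p$ be a log-concave density on an interval, with distribution function $F$ and supremum $S$. Put $R=\int|g'|p$, which we may assume finite, and let $\sigma$ be the standard deviation of $gp$.

Both $F$ and $1-F$ are log-concave, so $F/p$ increases and $(1-F)/p$ decreases. Hence

$$p(x)F(y)\le p(y)\quad(y\le x),\qquad p(x)[1-F(y)]\le p(y)\quad(y\ge x). \tag{21}$$

In particular, $F(1-F)\le p/S$. Since $\int gp=1$,

$$g(x)-1=\int_{y<x}g'(y)F(y)\,dy-\int_{y>x}g'(y)[1-F(y)]\,dy . \tag{22}$$

Multiplying (22) by $p(x)$ and using (21) gives $|g-1|p\le R$ pointwise. Integrating the absolute value of (22) against $p$ gives

$$\mathrm{TV}(gp,p)\le\int|g'|F(1-F)\le R/S .$$

A density with standard deviation $\sigma$ has supremum at least $1/(\sqrt{12}\,\sigma)$, so $S+R\ge1/(\sqrt{12}\,\sigma)$. Therefore

$$\mathrm{TV}(gp,p)\le\min\{1,R/S\}\le\frac{2R}{S+R}\le4\sqrt3\,\sigma R . \tag{23}$$

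By Cauchy–Schwarz, $R^2\le\int(g')^2p/g$. This proves the case $d=1$.

For $d\ge2$, we use the following case of Klartag (2017, Theorem 1.5). Suppose that $p$ is smooth and log-concave, $E_p\psi=0$ and $E_p[|\omega||\psi|]<\infty$. Then there are a 1-Lipschitz function $u$ and a disjoint family of line intervals, indexed by $\xi$, with these properties:

- The function $\psi$ vanishes almost everywhere outside their union.
- On their union, $p=\int p_\xi\,\kappa(d\xi)$, where each $p_\xi$ is a log-concave probability measure on its interval and $E_{p_\xi}\psi=0$.
- On each interval, $u$ is an arc-length coordinate.

Apply this with $\psi=g-1$. Each $gp_\xi$ is a probability measure, so $\nu$ disintegrates with the same mixing measure $\kappa$. Let $\sigma_\xi$ and $R_\xi$ be the one-dimensional quantities above. Then

$$\int\sigma_\xi^2\,\kappa(d\xi)\le\operatorname{var}_\nu u\le\sigma^2(\nu),\qquad \int R_\xi^2\,\kappa(d\xi)\le\mathcal I(\nu).$$

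Integrate (23) over $\xi$ and apply Cauchy–Schwarz. $\square$

### A.2 Proof of Theorem 2

We use the bound $(xe^{1-x})^{d/2}$ for the lower tail of $\chi_d^2/d$ at $x<1$, and for its upper tail at $x>1$. Let $b=\epsilon\sqrt d$, where $\epsilon\le1/10$ is a small constant fixed below. Put $\tau=1/40$ and $N=\lceil e^{d/20}\rceil$.

Draw $a_1,\ldots,a_N$ independently from the normal distribution with mean zero and covariance $(1-\tau^2)I$. Let $\nu$ be the equal mixture of normals with means $a_j$ and covariance $\tau^2I$. Call the centers *good* if

$$|a_i-a_j|>\sqrt d/2\quad(i\ne j),\qquad |a_j|\le2\sqrt d,\qquad \nu(\omega_1>b/2)\le e^{-b^2/16}.$$

The expected value of $\nu$ is the standard normal distribution. The tail bounds and Markov's inequality show that the centers fail to be good with probability at most $N^2e^{-0.47d}+Ne^{-0.8d}+e^{-b^2/16}$.

Fix a smooth function $\zeta$ with values in $[0,1]$, equal to 1 on $[0,1/64]$ and to 0 on $[1/16,\infty)$. For good centers, define

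$$\chi(\omega)=\sum_j\zeta\left(\frac{|\omega-a_j|^2}{d}\right),\qquad H(\omega)=\frac{|\omega|^2}2-b\,\omega_1[1-\chi(\omega)].$$

The terms of $\chi$ are supported on disjoint balls of radius $\sqrt d/4$. On those balls, $|\omega_1|\le3\sqrt d$, $|\nabla\chi|\le C/\sqrt d$, and $\nabla^2\chi$ has operator norm at most $C/d$. Thus $\nabla^2H-I$ has operator norm at most $C\epsilon$. Choose $\epsilon$ so that this is at most $1/2$.

Each ball has standard normal probability at most $(e/16)^{d/2}$. Consider $e^{-H}$ and $e^{-|\omega|^2/2+b\omega_1}$, both divided by $(2\pi)^{d/2}$. They agree outside the balls. Each has mass at most $Ne^{3\epsilon d}(e/16)^{d/2}\le e^{-d/2}$ inside, and the second has total mass at least 1. Hence $p$ is within $Ce^{-d/2}$ in total variation of the normal distribution with mean $(b,0,\ldots,0)$ and covariance $I$. The event $\{\omega_1>b/2\}$ now proves (ii).

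Write the draws as $a_{j_i}+\tau Z_i$, for $i\le n\le e^{d/50}$. Their labels $j_i$ are distinct except with probability $n^2/N\le e^{-d/100}$. Given distinct labels, and averaging over the centers, the draws are independent and standard normal. Also, $\tau|Z_i|\le\sqrt d/20$ for all $i$, except with probability $ne^{-0.8d}$. When this holds and the centers are good, $H(\omega)=|\omega|^2/2$ within distance $\sqrt d/20$ of every draw.

The probability that the centers are good and the check passes is therefore at least $\pi-e^{-cd}$, for small enough $c$. Some good realization of the centers satisfies (i). $\square$

### A.3 Proof of Lemma 2

We use three published results for convex $H$:

1. If the $r$-neighborhood of every set of $p$-probability at least $1/2$ has probability at least $0.6$, then $\gamma\ge c/r^2$ (Milman, 2009, 2010).
2. For bounded $\psi$, $(P_\tau\psi)^2(\omega)\le P_\tau\psi^2(\omega')\exp(|\omega-\omega'|^2/(2\tau))$ (Wang, 1997).
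3. For 1-Lipschitz $u$, $\mu_s(u\ge E_{\mu_s}u+r)\le e^{-r^2/(4s)}$ (Bakry, Gentil and Ledoux, 2014, Sections 5.4–5.5).

Let $s=t_{\rm mix}$. If $p(A)\ge1/2$, then $\mu_s(A)\ge1/4$. By (4), the distance $u$ to $A$ has variance at most $2s$ under $\mu_s$. Since $u$ vanishes on $A$, its mean is at most $\sqrt{8s}$. Chebyshev's inequality gives $\mu_s(u\le8\sqrt s)\ge0.9$, so $p(u\le8\sqrt s)\ge0.65$. Result 1 yields $\gamma\ge c/s$.

Next let $\phi$ be an indicator, let $\tau\ge4s$, and put $\psi=P_\tau\phi-E_p\phi$. By (3), $E_p\psi^2\le e^{-2\gamma\tau}/4$. The set $A=\{P_\tau\psi^2\le e^{-2\gamma\tau}\}$ thus has $p(A)\ge3/4$ and $\mu_s(A)\ge1/2$. With $u$ the distance to this set, result 2 gives

$$|P_\tau\psi|\le e^{-\gamma\tau}e^{u^2/(4\tau)}.$$

Now $E_{\mu_s}u\le2\sqrt s$, so $u^2\le2(u-E_{\mu_s}u)_+^2+8s$. By result 3, $E_{\mu_s}e^{u^2/(4\tau)}\le2e^{1/2}<4$. Hence $D(s+2\tau)\le4e^{-\gamma\tau}$ for $\tau\ge4s$. Together with $\gamma\ge c/s$ and $D\le1$, this proves the lemma. $\square$

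### A.4 Proof of Lemma 3

Let $\delta w=\nabla H\cdot w-\operatorname{div}w$, so that $E_p[\phi\,\delta w]=E_p[\nabla\phi\cdot w]$ and $\delta\nabla\phi=-L\phi$. Integration by parts gives

$$E_p(\delta w)^2=E_p\big[\operatorname{tr}((\nabla w)^2)+w^TKw\big],$$

and therefore

$$Q(w)=E_p(\delta w)^2+\tfrac12E_p\|\nabla w-(\nabla w)^T\|^2 . \tag{24}$$

The second assertion follows at once:

$$2E_pw_j=2E_p[(\omega_j-E_p\omega_j)\,\delta w]\le\Sigma_{jj}+E_p(\delta w)^2\le\Sigma_{jj}+Q(w).$$

For the first, note that $E_p\delta w=0$. Since $\gamma>0$, the core property provides smooth compactly supported $\phi_n$ with $-L\phi_n\to\delta w$ in $L^2(p)$. Put $w^{(n)}=w-\nabla\phi_n$, so that $\delta w^{(n)}\to0$ in $L^2(p)$. The variances of the $\phi_n$ are bounded, because $\gamma^2\operatorname{var}_p\phi_n\le E_p(L\phi_n)^2$. Hence

$$E_pw^{(n)}=E_p[\omega\,\delta w^{(n)}]\to0,\qquad
E_p[\nabla\phi_n\cdot w^{(n)}]=\operatorname{cov}_p(\phi_n,\delta w^{(n)})\to0 .$$

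The last term in (24) is the same for $w$ and $w^{(n)}$. By (3) and the spectral theorem, $E_p(L\phi_n)^2\ge\gamma E_p|\nabla\phi_n|^2$. Applying (3) also to each coordinate of $w^{(n)}$, and using $K\succeq0$, we obtain

$$\begin{aligned}
Q(w)&=E_p(L\phi_n)^2+Q(w^{(n)})+o(1)\\
&\ge\gamma E_p|\nabla\phi_n|^2+\gamma E_p|w^{(n)}|^2+o(1)\\
&=\gamma E_p|w|^2+o(1).\qquad\square
\end{aligned}$$
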